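# Sparsity Regret Bounds for Individual Sequences with Optimal Dependence on the Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear regression on arbitrary sequences, in a dimension $d$ that may far exceed the horizon $T$. The regret bounds of Gerchinovitz (2013) against $s$-sparse vectors multiply a complexity of order $s\ln(dT)$ by the largest squared observation. We give a fully automatic algorithm that replaces this product with a weighted sum of the squared observations. The $i$-th largest one has a weight of order $1$ if $i\lesssim s\ln d$, and weight $s/i$ otherwise. For $d\ge 2s^2$, this is minimax optimal up to a universal factor for every list of magnitudes. The term that grows with $T$ can also be measured on the residuals of the comparison vector. We then turn to regression with random design, and obtain sparsity oracle inequalities that adapt to the noise variance with no extra $\ln T$ factor and under second moments only. We also settle a question of Gerchinovitz on heavy-tailed outputs.

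## 1. Introduction

Sparsity makes prediction possible when there are many more features than observations. Gerchinovitz (2013) showed that this requires no stochastic model. On every sequence, a forecaster can compete with each linear combination of $d$ base forecasters, at a price roughly proportional to the number of non-zero coefficients. He called such guarantees *sparsity regret bounds*.

In these bounds, each unit of complexity is charged at the size of the largest observation. A single outlier therefore inflates the whole bound. In the stochastic setting, this costs a logarithmic factor for Gaussian noise and a power of $T$ for heavy-tailed noise. In this paper we determine the correct dependence on the observations and attain it without prior knowledge.

### 1.1 From the Largest Observation to the Ordered Observations

Let $R_T(u)$ be the regret under the square loss against the combination $u\cdot\varphi$ of base forecasters $\varphi_1,\dots,\varphi_d$. Order the observations as $|y_{(1)}|\ge\dots\ge|y_{(T)}|$, and set

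$$\Phi_T=\sum_{t\le T}\sum_{j\le d}\varphi_j^2(x_t),\qquad A_T=2+\log_2\ln\big(e+\sqrt{\Phi_T}\big).$$

Theorem 10 of Gerchinovitz (2013) gives a fully automatic algorithm such that, for all $u\in\mathbb R^d$,

$$R_T(u)\le y_{(1)}^2\|u\|_0\Big[128\ln\big(e+\sqrt{\Phi_T}\big)+32A_T\ln\Big(1+\frac{\|u\|_1}{\|u\|_0}\Big)\Big]+\big(1+9y_{(1)}^2\big)A_T. \tag{1}$$

Our main result, Theorem 4, implies (1) on every sequence up to a universal factor. If $u$ is $s$-sparse and the features and coefficients are of order one, it gives

$$R_T(u)\le C\sum_{i\le s\ln(ed)}y_{(i)}^2+\sum_{i>s\ln(ed)}\frac si\,y_{(i)}^2+1 .$$

Theorem 5 provides a matching lower bound. In each example below, where $Y\ge1$, the bound (1) is of order $Y^2s\ln(dT)$.

| Observations | Order of our bound |
|---|---|
| All of size $Y$ | $Y^2s\ln(dT)$ |
| One of size $Y$, the others at most $1$ | $Y^2+s\ln(dT)$ |
| The $i$-th largest of size $Yi^{-1/\alpha}$, for a fixed $\alpha>2$ | $Y^2(s\ln d)^{1-2/\alpha}$ |
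| At most $Y$, with residuals of $u$ at most $\sigma\le Y$ | $Y^2s\ln d+\sigma^2s\ln T$ |

We make no claim of computational efficiency, and most numerical constants are not optimized.

### 1.2 Related Works in the Stochastic Setting

We use the sparsity prior of Dalalyan and Tsybakov (2008, 2012). Fast rates under second-moment conditions are known for linear regression without sparsity (Forster and Warmuth, 2002; Audibert and Catoni, 2010; Mourtada et al., 2021). For a finite bounded dictionary and an output with a moment of order $\alpha$, Juditsky et al. (2008) and Audibert (2009) obtain the rate $T^{-\alpha/(\alpha+2)}$, with a tuning that depends on the distribution.

Moulin et al. (2025) show that maximal-loss terms can dominate regret bounds. They avoid such terms, in expectation, for finitely many experts with heavy-tailed losses, including the square loss; see also Shibukawa and Ito (2026). Our inequalities hold on each sequence, for a continuum of unbounded experts of different complexities.

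### 1.3 Previous Works in the Framework of Individual Sequences

Later refinements of square-loss regret bounds mainly concern the features and the norm of $u$. Mayo et al. (2022) give scale-free algorithms. Gaillard et al. (2019) and Chen et al. (2026) study bounds that are uniform in $u$. Qian et al. (2024) prove sparsity regret bounds free of the norm of $u$ when the inputs are known in advance. These bounds all scale with the squared range of the observations. Pai and Zheng (2026) replace this range with the largest distance to hints supplied to the forecaster. In our residual bound, the unknown comparison vector plays the role of the hints.

The closest precedent for the form of our results is the analysis of Vovk (2001) and Azoury and Warmuth (2001). It weights each $y_t^2$ by a leverage score that is known before $y_t$ is revealed. These scores can sum to order $\min\{T,d\ln T\}$, so that analysis does not benefit from sparsity.

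### 1.4 A PAC-Bayesian Inequality with Predictable Weights

Our main tool, Lemma 3, provides weights of this kind for an arbitrary prior. The difficulty is that the right truncation threshold depends both on future observations and on the comparison vector. We therefore run all thresholds in a cascade, in which each level favors the level below it.

Several ingredients are borrowed:

- Data-driven clipping comes from Gerchinovitz (2013), and truncation inside the exponential follows Catoni (2012).
- Spending only half of the curvature of the loss is the idea of $Q$-aggregation (Dai et al., 2012); see also Wintenberger (2017).
- Protecting one expert by an unbalanced prior follows Even-Dar et al. (2008).
- The ordering of the scales is in the spirit of Lepski (1990) and of multi-scale experts (Bubeck et al., 2019).

### 1.5 Outline of the Paper

Section 2 describes the setting. Section 3 treats a known scale, then an unknown scale, and then states the main theorem and its lower bound. Section 4 deals with random design. The appendices contain the remaining proofs and tools.

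## 2. Setting and Notations

We fix base forecasters $\varphi=(\varphi_1,\dots,\varphi_d):\mathcal X\to\mathbb R^d$. At each round $t\ge1$, the forecaster receives $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and then observes $y_t\in\mathbb R$. The sequence is arbitrary. We write

$$\hat L_T=\sum_{t\le T}(y_t-\hat y_t)^2,\qquad L_T(u)=\sum_{t\le T}\big(y_t-u\cdot\varphi(x_t)\big)^2,\qquad R_T(u)=\hat L_T-L_T(u).$$

A quantity indexed by $t$ is *predictable* if it is a measurable function of $(x_i,y_i)_{i<t}$ and $x_t$. We also consider general experts $\theta\in\Theta$. Their advice $a_t(\theta)\in\mathbb R$ is predictable and jointly measurable, and their loss is $L_T(\theta)=\sum_{t\le T}(y_t-a_t(\theta))^2$.

### 2.1 Some Notations

We denote by $[x]_B$ the projection of $x$ onto $[-B,B]$, by $x_+$ its positive part, and by $\mathrm{KL}$ the Kullback-Leibler divergence. By convention $0\ln(1+0/0)=0$.

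For $\mathbf w\in\mathbb R^T$, let $w_{(1)}^2\ge w_{(2)}^2\ge\cdots$ be its ordered squared entries, followed by zeros. For real $K\ge0$, set

$$\Sigma_K(\mathbf w)=\sum_{i\le\lfloor K\rfloor}w_{(i)}^2+(K-\lfloor K\rfloor)\,w_{(\lfloor K\rfloor+1)}^2,\qquad H_K(\mathbf w)=\sum_{i>K}\frac{w_{(i)}^2}{i}.$$

The map $K\mapsto\Sigma_K$ is concave and nondecreasing. Hence $\Sigma_{cK}\le c\,\Sigma_K$ for $c\ge1$, and $w_{(1)}^2\le\Sigma_K(\mathbf w)\le Kw_{(1)}^2$ for $K\ge1$. Moreover,

$$\Sigma_K(\mathbf w)=\inf_{v>0}\Big\{Kv+\sum_{t\le T}(w_t^2-v)_+\Big\}, \tag{2}$$

where the infimum is approached as $v\to w_{(\lfloor K\rfloor+1)}^2$. Finally, $\mathbf y=(y_1,\dots,y_T)$.

## 3. Sparsity Regret Bounds in Terms of the Ordered Observations

### 3.1 Bounded Advice and a Given Scale

We first assume that all advice lies in $[-b,b]$, and we fix a scale $\sigma\ge b$. The observations are not assumed bounded.

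> **Parameters:** a prior $\mu$ on the experts and a scale $\sigma$. Set $\eta=1/(32\sigma^2)$ and $p_1=\mu$.
>
> **At each round $t$:**
>
> 1. Predict $z_t=\int a_t\,dp_t$.
> 2. Observe $y_t$ and define the following functions of the expert:
> $$Z_t=a_t-z_t,\qquad r_t=(y_t-z_t)^2-(y_t-a_t)^2,\qquad g_t=r_t+Z_t^2/2.$$
> 3. Let $p_{t+1}$ be proportional to $\exp([\eta g_t]_1)\,p_t$.

*Figure 1: Truncated exponential weights, $\mathrm{TEW}(\mu,\sigma)$.*

**Lemma 1.** *Let $\rho$ be a distribution on the experts, and define the predictable numbers $c_t=\frac1{4\sigma^2}\int Z_t^2\,d(p_t+\rho)$. For all $n\ge1$,*

$$\sum_{t\le n}\int r_t\,d\rho\le32\sigma^2\,\mathrm{KL}(\rho,\mu)+\sum_{t\le n}\min\big\{c_t(y_t^2-\sigma^2),\ 16b(|y_t|-\sigma)_+\big\}. \tag{3}$$

*If $|y_t|\le\sigma$ for all $t\le n$, then also*

$$\sum_{t\le n}\int g_t\,d\rho\le32\sigma^2\,\mathrm{KL}(\rho,\mu). \tag{4}$$

**Proof.** The function $\omega(x)=\min\{x^2,|x|\}$ is $2$-Lipschitz. Distinguishing $x<-1$, $|x|\le1$ and $x>1$ shows that

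$$e^{[x]_1}\le1+x+\omega(x),\qquad x\le[x]_1+\omega(x). \tag{5}$$

Put $\xi_t=\omega(\eta g_t)/\eta-Z_t^2/2$. We have $g_t=2(y_t-z_t)Z_t-Z_t^2/2$ and $\int Z_t\,dp_t=0$. The first inequality in (5) therefore gives

$$\ln\int e^{[\eta g_t]_1}dp_t\le\eta\int\xi_t\,dp_t .$$

These logarithms sum to $\ln\int\exp\big(\sum_t[\eta g_t]_1\big)d\mu$. By the duality formula (Appendix B.1),

$$\frac1\eta\sum_{t\le n}\int[\eta g_t]_1\,d\rho\le\frac{\mathrm{KL}(\rho,\mu)}\eta+\sum_{t\le n}\int\xi_t\,dp_t. \tag{6}$$

Next, $g_t=Z_t\,(2y_t-\frac32z_t-\frac12a_t)$, so $|g_t|\le2|Z_t|(|y_t|+\sigma)$. Hence

$$\xi_t\le\eta g_t^2-\frac{Z_t^2}2\le\frac{Z_t^2}{4\sigma^2}(y_t^2-\sigma^2).$$

As a function of $y_t$, the quantity $\xi_t$ is thus nonpositive on $[-\sigma,\sigma]$. It is also Lipschitz with constant $4|Z_t|\le8b$, so $\xi_t\le8b(|y_t|-\sigma)_+$.

The second inequality in (5) gives $r_t\le[\eta g_t]_1/\eta+\xi_t$. Combining this with (6) and the two bounds on $\xi_t$ proves (3). If $|y_t|\le\sigma$, then $|\eta g_t|\le1/4$ and $\xi_t\le0$, so (6) yields (4). ∎

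### 3.2 Unbounded Advice and an Unknown Scale

We now allow arbitrary advice and run one copy of TEW for each dyadic scale. Each copy treats the copy just below it as an additional expert, denoted by $\star$.

> **Parameters:** a prior $\pi$ on $\Theta$ and $\beta,\varepsilon\in(0,1]$. For $k\in\mathbb Z$, set
> $$\sigma_k=2^k/\beta,\qquad t_k=\inf\{t:|y_t|>2^{k-1}\}.$$
>
> **Levels:** level $k$ is *awake* at the rounds $t>t_k$. From round $t_k+1$ on, it runs
> $$\mathrm{TEW}\Big(\frac{\delta_\star+\varepsilon\pi}{1+\varepsilon},\ \sigma_k\Big)$$
> on $\Theta\cup\{\star\}$, with weights $p_{k,t}$ and predictions $z_{k,t}$. The advice of $\theta\in\Theta$ is $[a_t(\theta)]_{2^k}$, and the advice of $\star$ is $z_{k-1,t}$.
>
> **Prediction:** $\hat y_t$ is the prediction of the highest awake level, or $0$ if no level is awake.

*Figure 2: The algorithm $\mathrm{Cascade}(\pi,\beta,\varepsilon)$.*

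If level $k$ is awake, so are all lower levels. The weights at round $t$ are determined by the past, and the recursion in $k$ is solved by

$$z_{k,t}=\sum_{l\le k}\Big(\prod_{l<i\le k}p_{i,t}(\star)\Big)\int_\Theta[a_t]_{2^l}\,dp_{l,t},$$

which we take as the definition. This is a mixture of clipped advice with total mass at most one. In particular $|z_{k,t}|\le2^k$, and Lemma 1 applies to level $k$ with $b=2^k$.

**Proposition 2.** *Let $\varepsilon=\beta^3/171$ and $c_\beta=\frac{171\ln(513/\beta^3)}{\beta^2(1+16\beta)}$, so that $c_1\le63$. For every sequence, every $T$ and every distribution $\rho$ on $\Theta$, the algorithm $\mathrm{Cascade}(\pi,\beta,\varepsilon)$ satisfies*

$$\hat L_T\le\int L_T\,d\rho+(1+17\beta)\,\Sigma_{c_\beta(1+\mathrm{KL}(\rho,\pi))}(\mathbf y).$$

We derive this from a stronger inequality, whose predictable weights will be essential in Section 4.

**Lemma 3.** *Let $\beta,\varepsilon\in(0,1]$. For every $v>0$ and every distribution $\rho$ on $\Theta$, there are predictable weights $h_t\in[0,1+16\beta]$ such that, for every sequence and every $T$,*

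$$\hat L_T\le\int L_T\,d\rho+\frac{171}{\beta^2}\Big[v\Big(\mathrm{KL}(\rho,\pi)+\ln\frac3\varepsilon\Big)+\varepsilon y_{(1)}^2\Big]+\sum_{t\le T}h_t\,(y_t^2-v). \tag{7}$$

*If all advice lies in $[-b,b]$ and $v\ge b^2$, then moreover $h_t\le3b^2/v$.*

**Proof (of Lemma 3).** Let $j$ be the integer with $4^{j-1}<v\le4^j$, so that $v\le\sigma_j^2<4v/\beta^2$. Put $\bar a_t=[a_t]_{2^j}$. The divergence between $\rho$ and the prior of any level is $J=\mathrm{KL}(\rho,\pi)+\ln(1+1/\varepsilon)$. We construct $h_t$ as a sum $h_t'+h_t''$. All sums below are restricted to $t\le T$.

*First step: the cost of clipping.* If $a>B=2^j$, the inequality $2y\le a+y^2/a$ gives

$$(y-B)^2-(y-a)^2=(a-B)(2y-a-B)\le\frac{a-B}a\,(y^2-aB)\le\frac{a-B}a\,(y^2-v).$$

The case $a<-B$ is symmetric. With $h_t'=\int(1-2^j/|a_t|)_+\,d\rho\in[0,1]$, we obtain

$$\int(y_t-\bar a_t)^2d\rho\le\int(y_t-a_t)^2d\rho+h_t'(y_t^2-v). \tag{8}$$

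It remains to bound $\sum_t\int\bar r_t\,d\rho$, where $\bar r_t=(y_t-\hat y_t)^2-(y_t-\bar a_t)^2$.

*Second step: the rounds $t>t_j$.* Index the quantities of Lemma 1 by their level. Telescoping from level $j$ to the highest awake level gives

$$\bar r_t(\theta)=r_{j,t}(\theta)+\sum_{k>j:\ t>t_k}r_{k,t}(\star).$$

Apply (3) to level $j$ with $\rho$, and to each level $k>j$ with $\delta_\star$, whose divergence from the prior is $\ln(1+\varepsilon)\le\varepsilon$. Every level awake by round $T$ has $2^k<2|y_{(1)}|$. The divergence terms thus sum to at most $32\sigma_j^2J+171\varepsilon y_{(1)}^2/\beta^2$.

Let $E_t$ be the sum of the minima in (3) over the awake levels $k\ge j$. Let $\bar c_t$ be the sum of the corresponding $c_{k,t}$, which is predictable. Since $\sigma_k^2\ge v$ for these levels,

$$E_t\le\bar c_t(y_t^2-v)\qquad\text{and}\qquad E_t\le16\beta\sum_{k\ge j}\sigma_k(|y_t|-\sigma_k)_+\le16\beta\,(y_t^2-v)_+ .$$

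The last inequality holds because $y\mapsto\sum_{k\ge j}\sigma_k(y-\sigma_k)_+$ vanishes on $[0,\sigma_j]$ and has derivative at most $2y$.

Set $h_t''=\min\{\bar c_t,16\beta\}$. Then $E_t\le h_t''(y_t^2-v)$: use the first bound if $y_t^2\le v$, and both bounds otherwise. Therefore

$$\sum_{t>t_j}\Big(\int\bar r_t\,d\rho-h_t''(y_t^2-v)\Big)\le32\sigma_j^2J+\frac{171\,\varepsilon y_{(1)}^2}{\beta^2}. \tag{9}$$

*Third step: the rounds $t\le t_j$.* Here level $j$ is not awake, so $|\hat y_t|\le2^{j-1}$. Put $\Delta_t=\bar a_t-\hat y_t$ and $h_t''=\int\Delta_t^2\,d\rho/(4\sigma_j^2)\le\beta^2$. Since $v\le\sigma_j^2$,

$$\int\bar r_t\,d\rho-h_t''(y_t^2-v)\le\int q_t\,d\rho,\qquad q_t=2(y_t-\hat y_t)\Delta_t-\frac34\Delta_t^2-\frac{y_t^2\Delta_t^2}{4\sigma_j^2}.$$

At $t=t_j$, maximizing separately over $y_t\Delta_t$ and over $\Delta_t$ gives

$$q_t\le4\sigma_j^2+\tfrac43\hat y_t^2\le4\sigma_j^2+4^j/3 .$$

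Before the first non-zero observation, $y_t=\hat y_t=0$ and $q_t\le0$. Every other round $t<t_j$ satisfies $t_k\le t<t_{k+1}$ for a unique $k<j$, and then $|y_t|\le2^k$. There are two cases.

- If $t=t_k$, then $|\hat y_t|\le2^{k-1}$, so $q_t\le\frac43(y_t-\hat y_t)^2\le3\cdot4^k$.
- If $t_k<t<t_{k+1}$, then $\hat y_t=z_{k,t}$. With $a'=[a_t]_{2^k}=[\bar a_t]_{2^k}$, we have
$$(y_t-\bar a_t)^2\ge(y_t-a')^2+(\bar a_t-a')^2,\qquad\Delta_t^2\le2(a'-\hat y_t)^2+2(\bar a_t-a')^2.$$
Hence $q_t\le\bar r_t+\Delta_t^2/4\le g_{k,t}$. These are the first rounds played by level $k$, so by (4) they contribute at most $32\sigma_k^2J$ in total.

Summing over $k<j$ and adding the round $t_j$, we get

$$\sum_{t\le t_j}\Big(\int\bar r_t\,d\rho-h_t''(y_t^2-v)\Big)\le\frac{32}3\sigma_j^2J+\frac{16}3\sigma_j^2. \tag{10}$$

*Conclusion.* Whether $t\le t_j$ is determined by the past, so $h_t=h_t'+h_t''$ is predictable. Inequality (7) follows from (8), (9) and (10), because

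$$\frac{128}3\sigma_j^2\Big(J+\frac18\Big)\le\frac{171v}{\beta^2}\Big(\mathrm{KL}(\rho,\pi)+\ln\frac3\varepsilon\Big).$$

Suppose finally that all advice lies in $[-b,b]$ and $v\ge b^2$. Then $h_t'=0$ and all predictions lie in $[-b,b]$. In the second step, $\bar c_t\le\sum_{k\ge j}2b^2/\sigma_k^2\le3b^2/v$. In the third step, $h_t''\le b^2/v$. ∎

**Proof (of Proposition 2).** Let $N=c_\beta(1+\mathrm{KL}(\rho,\pi))\ge1$. By (7), for every $v>0$,

$$\hat L_T\le\int L_T\,d\rho+(1+16\beta)\Big(Nv+\sum_t(y_t^2-v)_+\Big)+\beta y_{(1)}^2 .$$

We conclude by (2) and $y_{(1)}^2\le\Sigma_N(\mathbf y)$. ∎

### 3.3 A Fully Automatic Algorithm

We run the cascade on three families of experts, each with prior mass $1/3$.

**(E1)** The linear forecasters $\theta\cdot\varphi$, $\theta\in\mathbb R^d$, with prior $\sum_{n\ge0}\frac{\pi_{2^{-n}}}{(n+1)(n+2)}$. Here

$$\pi_\tau(d\theta)=\prod_{j\le d}\frac{3\,d\theta_j}{2\tau(1+|\theta_j|/\tau)^4}$$

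is the prior of Dalalyan and Tsybakov.

The other two families are indexed by a non-empty set $S\subseteq\{1,\dots,d\}$ and by $\lambda\in\{1,\frac12,\frac14,\dots\}$. Their prior is proportional to $2^{-|S|}\binom d{|S|}^{-1}\lambda/2$; these numbers sum to at most one. Write

$$\psi_t=(\varphi_j(x_t))_{j\in S},\qquad G_t=\lambda I+\sum_{i\le t}\psi_i\psi_i^\top,\qquad\ell_t=\psi_t^\top G_t^{-1}\psi_t\in[0,1].$$

**(E2)** The Vovk-Azoury-Warmuth forecaster $a_t=\psi_t^\top G_t^{-1}\sum_{i<t}y_i\psi_i$.

**(E3)** A variant of recursive least squares, whose enlarged step is in the spirit of the online Newton step (Hazan et al., 2007). Start from $\hat u_1=0$. If $\ell_t\le1/8$, set $a_t=\hat u_t\cdot\psi_t$ and $\gamma_t=2$. Otherwise set $a_t=0$ and $\gamma_t=1$. In both cases, update

$$\hat u_{t+1}=\hat u_t+\gamma_t(y_t-\hat u_t\cdot\psi_t)\,G_t^{-1}\psi_t .$$

We call $\mathrm{Cascade}^*_\beta$ the algorithm of Proposition 2 with this prior. It needs no information on $T$, on the sparsity or on the data. The constant $\beta$ only trades one numerical factor against another, and one may take $\beta=1$.

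**Theorem 4.** *Fix $\beta\in(0,1]$ and let $C_\beta=108c_\beta+80$. For every sequence, every $T\ge1$ and every $u\in\mathbb R^d$, the algorithm $\mathrm{Cascade}^*_\beta$ satisfies the three bounds below.*

*(a) With $D=\|u\|_0\ln\Big(1+\frac{(1+\sqrt{\Phi_T})\|u\|_1}{\|u\|_0}\Big)+A_T$,*

$$R_T(u)\le(1+17\beta)\,\Sigma_{9c_\beta D}(\mathbf y)+1 .$$

*(b) Let $s\in\{1,\dots,d\}$ satisfy $s\ge\|u\|_0$. Set $F=\max_{t\le T,\,j\le d}|\varphi_j(x_t)|$ and $K=s\ln\big(ed\,(1+F)(1+\|u\|_1)\big)$. Then*

$$R_T(u)\le C_\beta\,\Sigma_K(\mathbf y)+s\,H_K(\mathbf y)+1 .$$

*(c) With the same $s$ and $K$, and with the residuals $\mathbf e=(y_t-u\cdot\varphi(x_t))_{t\le T}$,*

$$R_T(u)\le C_\beta\,\Sigma_K(\mathbf y)+20\,\Sigma_K(\mathbf e)+4s\,H_K(\mathbf e)+1 .$$

The proof applies Proposition 2 to each family in turn; see Appendix A.1.

Part (a) implies (1) up to a universal factor. Indeed, $\Sigma_{cD}(\mathbf y)\le cD\,y_{(1)}^2$, and

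$$D\le\|u\|_0\ln\big(1+\sqrt{\Phi_T}\big)+\|u\|_0\ln\big(1+\|u\|_1/\|u\|_0\big)+A_T .$$

The factor $A_T$ no longer multiplies $\|u\|_0$, and there are no restarts. This side improvement comes simply from mixing over $\tau$, as Mayo et al. (2022) do for their hyperparameters.

In parts (b) and (c), the complexity $K$ has no explicit dependence on $T$. For bounded features and $|y_t|\le Y$, part (b) gives $R_T(u)\le sY^2\ln T+O(1)$ as $T\to\infty$. The constant $1$ is optimal (Vovk, 2001, Theorem 2), whereas (1) gives $64$. If $u$ fits the data exactly, part (c) gives a regret that is bounded in $T$.

### 3.4 Optimality for Every List of Magnitudes

Let $\mathcal X=[-1,1]^d$ and $\varphi(x)=x$. Fix magnitudes $\mathbf m=(m_1,\dots,m_T)$ with $1=m_1\ge\dots\ge m_T\ge0$. Let $\mathcal R(\mathbf m,s,d)$ be the minimax regret against $\{u:\|u\|_0\le s,\ \|u\|_\infty\le1\}$, over all sequences with $|y_{(i)}|=m_i$ for every $i$. The forecaster may know $\mathbf m$ and $s$.

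**Theorem 5.** *If $s\ge1$ and $d\ge2s$, then*

$$\mathcal R(\mathbf m,s,d)\ge\max\Big\{\Sigma_{s\lfloor\log_2(d/s)\rfloor}(\mathbf m),\ \tfrac29\,s\,H_s(\mathbf m)\Big\}.$$

*If $d\ge2s^2$, then for all $T$ and $\mathbf m$, up to universal factors,*

$$\mathcal R(\mathbf m,s,d)\asymp\Sigma_{s\ln(ed)}(\mathbf m)+s\,H_{s\ln(ed)}(\mathbf m).$$

*The algorithm $\mathrm{Cascade}^*_1$ attains this rate without knowing $\mathbf m$, $s$ or $T$.*

The proof is in Appendix A.2. Taking $\mathbf m=(1,0,\dots,0)$ and rescaling also shows that the factor $1+17\beta$ in Theorem 4(a) cannot be replaced with a number below $1$.

## 4. Adaptivity to the Unknown Variance and Tails in the Stochastic Setting

Let $(X_t,Y_t)_{t\le T}$ be independent copies of $(X,Y)$, where $Y$ and the $\varphi_j(X)$ are square integrable. Write $f(x)=\mathbb E[Y\mid X=x]$ and $V=\mathbb E[Y^2\mid X]$. The norm $\|\cdot\|$ is the $L^2$ norm under the law of $X$.

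### 4.1 Algorithm and Main Result

We run $\mathrm{Cascade}(\pi_\tau,1,1/T)$ on the linear forecasters. Let $\tilde f_t(x)$ be the prediction it would make at round $t$ on the input $x$, and set $\hat f_T=\frac1T\sum_{t\le T}\tilde f_t$. Define

$$\kappa(u)=4\|u\|_0\ln\Big(1+\frac{\|u\|_1}{\tau\|u\|_0}\Big)+\ln(9T),\qquad Q=\frac1d\sum_{j\le d}\|\varphi_j\|^2 .$$

All results of this section are proved in Appendix A.3.

**Theorem 6.** *With $\tau=1/\sqrt{dT}$, for all $u\in\mathbb R^d$ and all $v>0$,*

$$\mathbb E\|f-\hat f_T\|^2\le\|f-u\cdot\varphi\|^2+171\,\frac{v\,\kappa(u)}T+188\,\mathbb E(V-v)_++\frac QT .$$

**Corollary 7.** *The same estimator satisfies, for all $u\in\mathbb R^d$,*

$$\mathbb E\|f-\hat f_T\|^2\le\|f-u\cdot\varphi\|^2+\frac QT+\begin{cases}171\,v\,\kappa(u)/T&\text{if }V\le v\text{ almost surely},\\[2pt] 359\,M^{2/\alpha}\big(\kappa(u)/T\big)^{1-2/\alpha}&\text{if }\mathbb E|Y|^\alpha\le M,\ \alpha>2.\end{cases}$$

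If the conditional variance of the noise is at most $\sigma^2$, the first case applies with $v=\|f\|_\infty^2+\sigma^2$. Corollary 14 of Gerchinovitz (2013) has $\|f\|_\infty^2+2\sigma^2\ln(2eT)$ in this place, and it requires subgaussian noise. We thus remove the $\ln T$ factor from his answer to the adaptivity question of Dalalyan and Tsybakov (2012), and we weaken the assumption to finite variance. The additive term $\ln(9T)$ does not change the order of $\kappa(u)$ when $u\ne0$ and $\|u\|_1\ge\|u\|_0/\sqrt d$.

The second case improves his Corollary 13 by a factor of order $\kappa(u)^{2/\alpha}$. By the next result, both cases are of optimal order when $d\ge\max\{T,2s^2\}$ and $v$, $M$ are fixed.

**Proposition 8.** *Let $\mathcal X=[-1,1]^d$, $\varphi(x)=x$ and $n=s\lfloor\log_2(d/s)\rfloor\in[1,T]$. For every estimator and every $L>0$, there is a distribution with $Y=u\cdot X$, $\|u\|_0=s$ and $\|u\|_\infty=L$ such that*

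$$|Y|\le L,\qquad\mathbb P(Y\ne0)\le n/T,\qquad\mathbb E\|f-\hat f\|^2\ge\frac{nL^2}{4T}.$$

The two cases of Corollary 7 correspond to $L=\sqrt v$ and $L=(MT/n)^{1/\alpha}$.

### 4.2 A Question Left Open by Gerchinovitz

Gerchinovitz (2013, Section 4.1.2) asked whether an automatic procedure can improve his rate $T^{-(\alpha-2)/\alpha}$ to the rate $T^{-\alpha/(\alpha+2)}$ of Juditsky et al. (2008) and Audibert (2009). The answer depends on whether the comparison functions have a known bound.

*On the whole space $\mathbb R^d$, the answer is negative*, even when $f=0$. Both his Theorem 12 and our Theorem 6 imply the hypothesis below with $\Gamma=O(\ln T)$.

**Proposition 9.** *Let $\mathcal X=\{0,1\}$, $d=1$, $\varphi(x)=x$, $\alpha>2$, $\Gamma\ge1$ and $T\ge(32\Gamma)^\alpha$. Suppose that an estimator satisfies $\mathbb E\|f-\hat f\|^2\le\Gamma(1+L^2)/T$ whenever $Y=LX$ with $0\le L\le T$. Then there is a distribution with $f=0$ and $\mathbb E|Y|^\alpha\le1$ under which*

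$$\mathbb E\|f-\hat f\|^2\ge\frac{T^{-(\alpha-2)/\alpha}}{2048\,\Gamma}.$$

*With a known bound on the comparison functions, the answer is positive*, and neither $\alpha$ nor $M$ is needed.

**Proposition 10.** *Fix $b>0$. Build $\hat f_T$ as in Section 4.1, but from the experts $[\theta\cdot\varphi]_b$ and with $\tau=1/(T\sqrt d)$. If $\mathbb E|Y|^\alpha\le M$ for some $\alpha>2$, then for all $u$ with $\|u\cdot\varphi\|_\infty\le b$,*

$$\mathbb E\|f-\hat f_T\|^2\le\|f-u\cdot\varphi\|^2+176\,(b^2M)^{\frac2{\alpha+2}}\Big(\frac{\kappa(u)}T\Big)^{\frac\alpha{\alpha+2}}+\frac{176\,b^2\kappa(u)+173M^{2/\alpha}+2Q}T .$$

## Appendix A. Proofs

### A.1 Proof of Theorem 4

*Part (a).* Let $n\ge0$ be the smallest integer with $4^n\ge\Phi_T$. Then $2^n\le2(1+\sqrt{\Phi_T})$ and $n+2\le5\ln(e+\sqrt{\Phi_T})$. Let $\rho$ be the translate of $\pi_{2^{-n}}$ by $u$, within the family (E1). By (11), $\int L_T\,d\rho\le L_T(u)+1$ and

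$$\mathrm{KL}(\rho,\pi)\le4\|u\|_0\ln\Big(1+\frac{2^n\|u\|_1}{\|u\|_0}\Big)+\ln\big(3(n+2)^2\big)\le8D .$$

Since $D\ge1$, Proposition 2 gives the claim.

*Parts (b) and (c).* Choose a set $S$ of size $s$ that contains the support of $u$. Let $\lambda$ be the largest grid value with $\lambda\|u\|_2^2\le1$, so that $1/\lambda\le2(1+\|u\|_1)^2$. Note that $K\ge s\ge1$. The Dirac mass at either expert indexed by $(S,\lambda)$ has divergence from $\pi$ at most

$$\ln12+s\ln(2d)+2\ln(1+\|u\|_1)\le5K .$$

By Proposition 2, our loss exceeds the loss of either expert by at most $108c_\beta\Sigma_K(\mathbf y)$.

Set $N=\lceil4K\rceil\le5K$. Since $2s(1+F^2/\lambda)\le\big(ed(1+F)(1+\|u\|_1)\big)^2$, Lemma 11 applies. It shows that

$$\sum_t\ell_tw_t^2\le5\,\Sigma_K(\mathbf w)+sH_K(\mathbf w)\qquad\text{for all }\mathbf w\in\mathbb R^T,$$

and that at most $80K$ rounds have $\ell_t>1/8$. Part (b) follows from (12) with $\mathbf w=\mathbf y$. Part (c) follows from Lemma 12 with $\mathbf w=\mathbf e$, since the rounds with $\ell_t>1/8$ contribute at most $80\,\Sigma_K(\mathbf y)$. ∎

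### A.2 Proof of Theorem 5

We rescale two classical constructions round by round: the shattering argument and the Bayesian argument of Vovk (2001). It suffices to bound the expected regret on random sequences from below.

*First bound.* Let $P=\lfloor\log_2(d/s)\rfloor$ and $n=sP$. Index $s2^P\le d$ of the coordinates by the pairs $(g,w)\in\{1,\dots,s\}\times\{-1,1\}^P$. For each $g\le s$ and $l\le P$, consider the point whose coordinates $(g,w)$ equal $w_l$ and whose other coordinates vanish. Call these points $\chi_1,\dots,\chi_n$. For any signs $\zeta_1,\dots,\zeta_n$, some $u\in\{0,1\}^d$ with $\|u\|_0=s$ satisfies $u\cdot\chi_i=\zeta_i$ for all $i$.

Take $y_t=m_t\zeta_t$ with independent uniform signs. Take $x_t=m_t\chi_t$ for $t\le n$, and $x_t=0$ afterwards. Any forecaster has expected loss at least $\sum_tm_t^2$, while the vector $u$ above has loss $\sum_{t>n}m_t^2$. The difference is $\Sigma_n(\mathbf m)$.

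*Second bound.* Draw $u_1,\dots,u_s$ independently and uniformly from $[-1,1]$, and set the other coordinates of $u$ to zero. At round $t$, let $j\in\{1,\dots,s\}$ be congruent to $t$ modulo $s$. Let $x_t$ be $m_t$ times the $j$-th basis vector. Let $y_t=m_t\zeta_t$, where, given $u$, the $\zeta_t$ are independent signs with mean $u_j$.

The expected regret against $u$ at round $t$ equals $\mathbb E(\hat y_t-m_tu_j)^2$. The past contains at most $t/s$ signs that depend on $u_j$. After $i$ such signs, the expected posterior variance of $u_j$ is $2/(3(i+2))$. Each round $t>s$ therefore contributes at least $2s\,m_t^2/(9t)$.

*The rate.* Let $K_0=s\ln(ed)$ and $d\ge2s^2$. Then $P\ge\frac12\log_2(d/s)\ge\frac14\ln(ed)$, so $\Sigma_n\ge\Sigma_{K_0}/4$. Also $H_s\ge H_{K_0}$. For the upper bound, apply Theorem 4(b), noting that $K_0\le K\le3K_0$ and $1\le\Sigma_{K_0}(\mathbf m)$. ∎

### A.3 Proofs for the Stochastic Setting

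**Proof (of Theorem 6).** Apply Lemma 3 with $\rho$ the translate of $\pi_\tau$ by $u$, and take expectations. All terms are integrable, since $|\tilde f_t|\le2\max_{i<t}|Y_i|$. Because $h_t\in[0,17]$ is predictable,

$$\mathbb E\big[h_t(Y_t^2-v)\big]=\mathbb E\big[h_t\,(\mathbb E[Y_t^2\mid X_t]-v)\big]\le17\,\mathbb E(V-v)_+ .$$

Since $\varepsilon=1/T$, we have $\varepsilon\,\mathbb E\max_tY_t^2\le\mathbb EY^2\le v+\mathbb E(V-v)_+$. Finally, $\tilde f_t$ is independent of $(X_t,Y_t)$, so by convexity

$$\frac{\mathbb E[\hat L_T-L_T(u)]}T=\frac1T\sum_t\mathbb E\|f-\tilde f_t\|^2-\|f-u\cdot\varphi\|^2\ge\mathbb E\|f-\hat f_T\|^2-\|f-u\cdot\varphi\|^2 .$$

We conclude with (11) and $1+\ln(3T)\le\ln(9T)$. ∎

**Proof (of Corollary 7).** The first case is immediate. In the second case, Jensen's inequality gives

$$\mathbb E(V-v)_+\le v^{1-\alpha/2}\,\mathbb EV^{\alpha/2}\le Mv^{1-\alpha/2}.$$

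Take $v=(MT/\kappa(u))^{2/\alpha}$. ∎

**Proof (of Proposition 8).** Let $X$ equal each point $\chi_i$ of Appendix A.2 with probability $1/(2T)$, and $0$ otherwise. Set $f(\chi_i)=L\zeta_i$ with independent uniform signs, $f(0)=0$ and $Y=f(X)$. Each $\chi_i$ is absent from the sample with probability at least $1/2$. In that case the average squared error at $\chi_i$ is at least $L^2$. The average risk is thus at least $nL^2/(4T)$. ∎

**Proof (of Proposition 9).** Put $n=16\Gamma$ and $L=T^{1/\alpha}/(2n)\in[1,T]$. Under $P_1$, let $X=1$ with probability $n/T$, and let $Y=LX$. The hypothesis gives $\mathbb E(\hat f(1)-L)^2\le L^2/8$. Hence $\hat f(1)\ge L/2$ with probability at least $1/2$.

Let $q=1/(2T)$. Define $P_0$ as $(1-q)P_1$ plus a mass $q$ at the point $(X,Y)=(1,-2(1-q)nL)$. Under $P_0$ we have $f=0$ and

$$\mathbb E|Y|^\alpha\le\frac{nL^\alpha}T+\frac{(2nL)^\alpha}{2T}\le1 .$$

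Moreover, $P_0^{\otimes T}\ge\frac12P_1^{\otimes T}$ and $P_0(X=1)\ge n/(2T)$. The risk under $P_0$ is therefore at least

$$\frac n{2T}\cdot\frac{L^2}4\cdot\frac14=\frac{T^{2/\alpha-1}}{2048\,\Gamma}. \qquad∎$$

**Proof (of Proposition 10).** We repeat the proof of Theorem 6 with $v=\max\{b^2,(b^2MT/\kappa(u))^{2/(\alpha+2)}\}$. The last claim of Lemma 3 gives

$$\mathbb E\big[h_t(Y_t^2-v)\big]\le3b^2Mv^{-\alpha/2}\le3v\kappa(u)/T .$$

We also have $\varepsilon\,\mathbb E\max_tY_t^2\le M^{2/\alpha}$. Since $|[\theta\cdot\varphi]_b-u\cdot\varphi|\le|(\theta-u)\cdot\varphi|$ and $\rho$ has mean $u$ and covariance $\tau^2I$,

$$\int\|f-[\theta\cdot\varphi]_b\|^2d\rho\le\Big(1+\frac1T\Big)\|f-u\cdot\varphi\|^2+(1+T)\tau^2dQ\le\|f-u\cdot\varphi\|^2+\frac{2(M^{2/\alpha}+b^2+Q)}T .$$

The total remainder is at most $\big(176\,v\kappa(u)+173M^{2/\alpha}+2Q\big)/T$, which gives the claim. ∎

## Appendix B. Tools

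### B.1 Known Results

*Duality formula.* For bounded measurable $h$, we have $\int h\,d\rho\le\mathrm{KL}(\rho,\mu)+\ln\int e^h\,d\mu$.

*The sparsity prior* (Dalalyan and Tsybakov, 2008; Gerchinovitz, 2013, Lemmas 22 and 23). The translate $\rho$ of $\pi_\tau$ by $u$ has mean $u$ and covariance $\tau^2I$, and

$$\int L_T\,d\rho=L_T(u)+\tau^2\Phi_T,\qquad\mathrm{KL}(\rho,\pi_\tau)\le4\|u\|_0\ln\Big(1+\frac{\|u\|_1}{\tau\|u\|_0}\Big). \tag{11}$$

*The forecaster (E2)* (Vovk, 2001; Azoury and Warmuth, 2001; Cesa-Bianchi and Lugosi, 2006, Sections 11.7 and 11.8). For all $u$ supported in $S$,

$$\sum_{t\le T}(y_t-a_t)^2\le L_T(u)+\lambda\|u\|_2^2+\sum_{t\le T}\ell_ty_t^2,\qquad\sum_{t\le T}\ell_t\le\ln\det(G_T/\lambda). \tag{12}$$

### B.2 Two Lemmas on a Fixed Support

**Lemma 11.** *Let $|S|=s$ and $\|\psi_t\|_\infty\le F$ for $t\le T$. Let $N\ge\max\{4s,\ 2s\ln(2s(1+F^2/\lambda))\}$ be an integer. Then, for all $\mathbf w\in\mathbb R^T$,*

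$$\sum_{t\le T}\ell_tw_t^2\le\Sigma_N(\mathbf w)+sH_N(\mathbf w).$$

*Moreover, at most $16N$ rounds have $\ell_t>1/8$.*

**Proof.** Let $\mathcal I$ be a set of $n$ rounds. Deleting the other rounds decreases each $G_t$, and so increases $\ell_t$ for $t\in\mathcal I$. By (12) and the inequality of arithmetic and geometric means,

$$\sum_{t\in\mathcal I}\ell_t\le\min\big\{n,\ s\ln(1+nF^2/\lambda)\big\}.$$

We have $1+nF^2/\lambda\le(n+1)(1+F^2/\lambda)$ and $\ln(N+1)\le\ln(2s)+N/(2s)$. For $n>N$, it follows that

$$\sum_{t\in\mathcal I}\ell_t\le N+s\ln\frac{n+1}{N+1}\le N+\sum_{N<i\le n}\frac si .$$

Order the rounds by decreasing $w_t^2$. The partial sums of the $\ell_t$ are then dominated by those of the weights equal to $1$ for $i\le N$ and to $s/i$ for $i>N$. Summation by parts gives the first claim.

If $n>N$ rounds have $\ell_t>1/8$, the last display gives $n/8\le N+\frac N4\ln(n/N)$. This forces $n\le16N$. ∎

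**Lemma 12.** *For all $u$ supported in $S$, with residuals $e_t$, the forecaster (E3) satisfies*

$$\sum_{t\le T}(y_t-a_t)^2\le L_T(u)+\frac\lambda2\|u\|_2^2+\sum_{t:\ \ell_t>1/8}y_t^2+4\sum_{t\le T}\ell_te_t^2 .$$

**Proof.** View $u$ as a vector of $\mathbb R^S$. Put $\delta_t=y_t-\hat u_t\cdot\psi_t$ and $W_t=(u-\hat u_t)\cdot\psi_t$, so that $\delta_t=e_t+W_t$. The potential $\Psi_t=(u-\hat u_{t+1})^\top G_t(u-\hat u_{t+1})\ge0$ satisfies $\Psi_0=\lambda\|u\|_2^2$ and

$$\Psi_t-\Psi_{t-1}=W_t^2-2\gamma_t\delta_tW_t+\gamma_t^2\ell_t\delta_t^2 .$$

If $\ell_t\le1/8$, the regret at round $t$ is $2\delta_tW_t-W_t^2$. Adding $\frac12(\Psi_t-\Psi_{t-1})$ gives

$$2\ell_t(e_t+W_t)^2-\tfrac12W_t^2\le4\ell_te_t^2 .$$

If $\ell_t>1/8$, the regret is $y_t^2-e_t^2$, and $\Psi_t-\Psi_{t-1}=e_t^2-(1-\ell_t)\delta_t^2\le e_t^2$. The same combination is then at most $y_t^2$. Summing over $t$ concludes the proof. ∎
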